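# On exact and efficient inference under effect modification in paired experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the average treatment effects in $B$ pairs follow a linear model with $L<B/2$ unknown coefficients, the potential outcomes being otherwise arbitrary. For the sample average treatment effect, or for a fixed number of coefficients, we construct a randomized statistic which is exactly standard normal in every such finite population. Under regularity conditions this exactness costs nothing asymptotically: the resulting confidence sets match those built from the least squares estimator and its true randomization variance. The conditions are that $L/B$ stay below a constant smaller than $1/2$, that the covariates spread their leverage evenly, and that the outcomes have bounded fourth moments and nondegenerate variance. Independent symmetric sub-Gaussian covariates qualify with probability tending to one. For covariates in general position, the constant $1/2$ cannot be increased. Under the same conditions, the set for the sample average treatment effect remains asymptotically conservative when the linear model is false. The construction is an existence proof rather than a practical algorithm.

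## 1 Introduction

### 1.1 The price of exactness

Fisher's analysis of a paired experiment is exact, but its hypothesis must specify every treatment effect. Neyman's analysis allows effects to vary, but it is approximate and conservative. Fogarty (2017) showed that regressing the paired differences on effect modifiers reduces this conservativeness, and Bai et al. (2025, 2026) give further variance estimators with the same aim.

Fogarty also sought a *pivot*: a statistic whose null distribution can be computed without knowing the nuisance parameters describing the effects. He proposed a regression $F$-ratio as a pivot for testing additivity. As §3.1 shows, the proposed calibration is not exact. The underlying question remains. Can the covariate-assisted analysis be made exact without losing precision?

The question is a Behrens–Fisher problem with one unknown scale for every observation. It is hardest when the number of effect modifiers is proportional to the number of pairs, since the nuisance coefficients then cannot be estimated consistently. We show that the answer is nevertheless yes, for well-spread covariates and any proportion below one half. To our knowledge, no earlier test has both exactly nominal rejection probability under arbitrary heteroskedasticity and the limiting power of least squares in this regime.

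### 1.2 An insight from deconvolution

Split the pairs at random into two halves and fit the regression in each. The two estimation errors are independent and symmetric. Their half-sum $W$ therefore has exactly the same distribution as their half-difference $W'$.

A test based on one split is wasteful, because the nuisance coefficients are fitted twice. With $\kappa=L/B$, the variance for the average effect is inflated by $(1-\kappa)/(1-2\kappa)$. This factor is 3 at $\kappa=0.4$ and diverges at $\kappa=1/2$.

Now hold the data fixed and vary the split. We show that $W$ behaves like the full-sample estimation error plus normal noise, whose variance can be read from the half-sample residuals. Normal noise of known variance can be removed by deconvolution. Averaging $f(W)-f(W')$ over splits, for a deconvolved function $f$, then gives a quantity with null mean exactly zero which approximates a chosen function of the efficient statistic.

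The difficulty is that $f$ takes large values of both signs, while probabilities must lie in $[0,1]$ for every data set. The approximation must therefore hold uniformly over all outcome vectors, including those chosen adversarially given the covariates. Proposition 2 provides this uniformity.

## 2 The sample average treatment effect and its modifiers

### 2.1 Notation for a paired experiment

Individual $j=1,2$ in pair $i=1,\dots,B$ has fixed potential outcomes $r_{1ij},r_{0ij}$ and treatment indicator $Z_{ij}$. A fair coin selects the treated individual, independently across pairs. Let $\bar\tau_i$ be the average effect in pair $i$ and $\hat\tau_i$ the treated-minus-control difference. Then
$$\hat\tau_i=\bar\tau_i+\varepsilon_i\eta_i,\qquad \varepsilon_i=Z_{i1}-Z_{i2},\qquad \eta_i=\tfrac12(r_{1i1}+r_{0i1}-r_{1i2}-r_{0i2}).$$

Let $Q$ be a fixed $B\times L$ matrix of full column rank whose column space contains the vector of ones, $\mathbf 1$. Let $H=(h_{ij})$ be its hat matrix and put $\kappa=L/B$. The model of linear effect modification is
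$$\bar\tau\in\operatorname{col}(Q).\tag{1}$$
It leaves $\eta$ unrestricted and allows effects to differ within a pair.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\circ$ for the entrywise product.

### 2.2 Estimands and estimators

Let $A$ be a $B\times q$ matrix with rows $a_i^T$, columns in $\operatorname{col}(Q)$, and $A^TA=BI$. The estimand and its least squares estimator are
$$\theta=A^T\bar\tau/B,\qquad \hat\theta=A^T\hat\tau/B .$$
Taking $A=\mathbf 1$ gives the sample average treatment effect and the difference in means. Taking $A$ to span the residuals of $q$ covariates on the other columns gives their coefficients, up to a known linear map.

The randomization variance of $\sqrt B\hat\theta$ is $V_\eta=B^{-1}\sum_i a_ia_i^T\eta_i^2$. With residuals $y=(I-H)\hat\tau$, define
$$V=\frac{1}{B(1-\kappa)^2}\sum_i(a_ia_i^T-\kappa I)y_i^2,\qquad T(\vartheta)=\sqrt B\,V^{-1/2}(\hat\theta-\vartheta),$$
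setting $T=0$ unless $V$ is positive definite. The matrix $V$ is a simplified form, suited to even leverages, of the estimator of Hartley et al. (1969) and Cattaneo et al. (2018).

For $A=\mathbf 1$ we have $V=|y|^2/(B-L)$. When all leverages are close to $\kappa$, $V/B$ is then equivalent to Fogarty's estimator $S_3^2(Q)=B^{-2}\sum_i y_i^2/(1-h_{ii})$.

We call a test *exact* if it rejects with probability equal to $\alpha$ in every population satisfying its hypothesis, and *valid* if this probability is at most $\alpha$.

## 3 A comparison of existing approaches

### 3.1 Invariance does not suffice

Section 6 of the June 2017 version of Fogarty's paper notes that, under additivity, the $F$-ratio for the covariates does not depend on the common effect. It concludes that the reference distribution may be computed by imputing an effect of zero. However, that distribution depends on $\eta$, and the imputed $\eta$ depends on the imputed effect.

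For an example, let a single covariate $x_i$ equal $1$ in $B/8$ pairs, $-1$ in $B/8$ pairs and $0$ elsewhere. Let $r_{0i1}=|x_i|$ and $r_{0i2}=0$, and let every effect equal 1.

Then $\eta_i=|x_i|$, and $F$ converges in law to $4\chi_1^2$. The imputed reference distribution flips the signs of the $\hat\tau_i$. Their mean square tends to $2$ among pairs with $x_i\ne0$ and to $5/4$ overall, so this distribution tends to $(8/5)\chi_1^2$. The nominal 5% test has limiting rejection probability $\operatorname{pr}(\chi_1^2>0.4\times3.84)\approx0.215$.

### 3.2 Valid tests and exact tests

Valid tests can be obtained by maximizing a $p$-value over the nuisance parameters (Berger and Boos, 1994; Ding et al., 2016) or by using a worst-case critical value (Pötscher and Preinerstorfer, 2021). These are generally not exact. Flipping the signs of estimated residuals or scores is justified asymptotically (Hemerik et al., 2020).

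Exact tests can be obtained by fitting the model in disjoint groups and flipping the signs of the centered group estimates, as in Canay et al. (2017). A two-sided 5% test of this kind needs six groups for its power to approach one, and hence $L\le B/6$. Halkiewicz (2026) gives contrast-based exact tests for fixed-effect regressions.

For exchangeable errors, Lei and Bickel (2021) give an exact test when $L$ is at most about $\alpha B$. Wen et al. (2025) and Guan (2024) reach $L<B/2$, with size bounded by $\alpha$ and $2\alpha$ respectively. The last two papers project out both the design and a permuted copy of it. Our half-sample regressions are the sign-flip analogue of that device. The new step is to recover the information which it discards while making the size exact.

We also borrow the following ideas:

- building exact randomized tests from functions with null mean zero (Linnik, 1968);
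- deconvolving kernels (Stefanski and Carroll, 1990);
- leave-one-out expansions (El Karoui et al., 2013);
- normal approximation through second derivatives (Chatterjee, 2009; Nourdin et al., 2010).

## 4 An exact pivot in paired experiments

### 4.1 A recipe with half-samples

Assume $\kappa<1/2$, and put $\omega=1-2\kappa$ and $c=\omega/(1+\omega)$.

**Half-sample fits.** For a set $S$ of pairs, let $D_S$ be the diagonal matrix indicating $S$. Call $S$ *regular* if $Q^TD_SQ\succeq B^{-1}Q^TQ$. Put $G^S=Q(Q^TD_SQ)^{-1}Q^T$ for regular $S$, and $G^S=0$ otherwise.

Let $s$ be uniform on $\{-1,1\}^B$, and let $\mathbb E_s$ average over $s$ with the data held fixed. The halves are $S_\pm=\{i:s_i=\pm1\}$, with matrices $D_\pm,G^\pm$ and in-sample residuals $p^\pm=D_\pm(I-G^\pm D_\pm)\hat\tau$. With $\Lambda=(I-H)\,\mathbb E_s[D_+G^+]A$, define
$$U_\pm=\frac{A^TG^\pm D_\pm\hat\tau-B\vartheta-c^{-1}\Lambda^Tp^\pm}{\sqrt B},\qquad W=\frac{U_++U_-}{2},\qquad W'=\frac{U_+-U_-}{2}.$$
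The term involving $\Lambda$ recenters the half-sample estimators at $\hat\theta$.

**Scales.** Let $m_k=(B^{-1}\sum_i|y_i|^k)^{1/k}$ and $v=\kappa m_2^2/\{(1-\kappa)\omega\}$. From $\rho=p^++p^-$ form the estimates
$$\hat m_2^2=\frac{|\rho|^2}{2cB},\quad \hat m_4=\frac1{2c}\Big(\frac1B\sum_i\rho_i^4\Big)^{1/4},\quad \hat v=\frac{\kappa\hat m_2^2}{(1-\kappa)\omega},\quad \hat V=\frac{\sum_ia_ia_i^T\rho_i^2}{B\omega^2}-2\hat vI .$$

Fix a tuning integer $n\ge1$ and let $\chi(x)=\min\{1,\max(0,2-x)\}$. Define
$$\gamma=\chi\big(B^{-1/40}m_4/m_2\big)\;\chi\big(m_2^2/\{n\lambda_{\min}(V)\}\big),$$
with $\gamma=0$ unless $V$ is positive definite. Define $\hat\gamma$ in the same way from $\hat m_2,\hat m_4,\hat V$, with $\hat\gamma=0$ if either half is irregular. These weights discard data for which a normal approximation is unsafe.

**Cells.** Tile $[-n,n]^q$ by cubes $I_1,\dots,I_J$ of side $1/n$, and let $I_0$ be the complement. Let $k$ be a probability density whose Fourier transform is smooth and compactly supported. Put $\psi_\ell=1_{I_\ell}*k$, so that $\sum_\ell\psi_\ell=1$.

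With $\phi$ the standard normal density, let $\pi_\ell=\int\psi_\ell\phi$, and let $\nu_\ell$ be the law with density $\psi_\ell\phi/\pi_\ell$. Rescale $k$ to be so concentrated that
$$\int_{|x|>1/n}k\le1/n,\qquad \nu_\ell(I_\ell)\ge1-1/n\quad\text{for all }\ell .\tag{2}$$

For $\Sigma\succeq0$ and $\ell\ge1$, obtain $f_\ell(\cdot\,;\Sigma)$ by multiplying the Fourier transform of $\psi_\ell$ by $\exp(t^T\Sigma t/2)$. Put $f_0=1-\sum_{\ell\ge1}f_\ell$. Then
$$\mathbb E f_\ell(x+N;\Sigma)=\psi_\ell(x)\quad\text{when }N\sim\mathcal N(0,\Sigma).\tag{3}$$
Finally, define
$$P_\ell=\pi_\ell+\Big(1-\frac1n\Big)\mathbb E_s\Big[\hat\gamma\big\{f_\ell(\hat V^{-1/2}W;\hat v\hat V^{-1})-f_\ell(\hat V^{-1/2}W';\hat v\hat V^{-1})\big\}\Big].\tag{4}$$

**Proposition 1.** *The $P_\ell$ sum to one. If (1) holds and $\vartheta=\theta$, then $P_\ell$ has randomization mean $\pi_\ell$, whatever the value of $\eta$.*

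*Proof.* The first claim follows from $\sum_\ell f_\ell=1$. For the second, fix a split with regular halves. Since $G^\pm D_\pm\bar\tau=\bar\tau$, both $U_\pm$ and $p^\pm$ are linear functions of $(\varepsilon_i\eta_i)_{i\in S_\pm}$.

Reverse the assignment in every pair of $S_-$. This preserves the randomization distribution and negates $U_-$ and $p^-$. It therefore exchanges $W$ with $W'$ and leaves every $\rho_i^2$ unchanged. The bracket in (4) changes sign, so it has mean zero. ∎

The $P_\ell$ might be negative. Let
$$R_\ell(n)=\sup_{\hat\tau\in\mathbb R^B,\ \vartheta\in\mathbb R^q}\Big|P_\ell-\pi_\ell-\Big(1-\frac1n\Big)\gamma\{\psi_\ell(T(\vartheta))-\pi_\ell\}\Big| ,$$
and call $n$ *admissible* if $R_\ell(n)\le\pi_\ell/n$ for every $\ell$. Admissibility does not depend on the outcomes, and $n=1$ is always admissible. For admissible $n$,
$$P_\ell\ge(1-1/n)\,\gamma\,\psi_\ell(T(\vartheta))\ge0 .\tag{5}$$

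Let $n_B$ be the largest admissible $n\le B$. Using $n=n_B$, draw an index $\ell$ with probabilities $P_\ell$, and then draw $T^*(\vartheta)$ from $\nu_\ell$. This is our statistic.

### 4.2 Performance of the pivot

We embed the experiment in a sequence with $B\to\infty$. An event has *overwhelming probability* if its complement has probability $O(B^{-D})$ for every $D$. Write $X\prec Y$, or $X=O_\prec(Y)$, if for each $\epsilon>0$ we have $|X|\le B^\epsilon Y$ with overwhelming probability, uniformly in any indices. For nonrandom quantities this means $|X|\le B^{o(1)}Y$.

Let $g^\pm_{ij}=G_{ij}^{S_\pm\setminus\{i,j\}}$, allowing $i=j$. For a matrix $\Gamma$, let $\Gamma^\flat$ be the result of subtracting the mean of its entries from every entry. The first three conditions concern the covariates alone, and their probabilities refer to $s$.

**Condition 1** *(Dimension).* The integer $q$ is fixed, $\kappa\le\kappa_0$ for a constant $\kappa_0<1/2$, and $|a_i|\prec1$.

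**Condition 2** *(Even Leverage).* For some $c_0>0$, $Q^TD_+Q\succeq c_0Q^TQ$ with overwhelming probability. Furthermore,
$$h_{ij}-\kappa1\{i=j\}\prec B^{-1/2},\qquad g^+_{ij}-(2\kappa/\omega)1\{i=j\}\prec B^{-1/2}.$$

**Condition 3** *(No Clusters).* $\mathbb E_s\|\Gamma^\flat\|^2=O(B^{-1/5})$ for each of the three matrices $\Gamma$ with zero diagonal and off-diagonal entries $h_{ij}^2$, $(g^+_{ij})^2$ and $g^+_{ij}g^-_{ij}$.

**Proposition 2.** *Under Conditions 1–3, $R_\ell(n)\to0$ for each fixed $n$ and $\ell$. Hence $n_B\to\infty$.*

Let $d(x,x')=|x-x'|/\{(1+|x|^2)(1+|x'|^2)\}^{1/2}$. In this distance, two points are close if they are near each other or are both far from the origin.

**Theorem 1.**

*(a) For every $Q$ and $A$ with $L<B/2$, and every population satisfying (1), $T^*(\theta)$ has exactly the $\mathcal N(0,I_q)$ distribution.*

*(b) Under Conditions 1–3, for each fixed $C$,*
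$$\mathbb E\big[d\{T^*(\vartheta),T(\vartheta)\}\mid\hat\tau\big]\to0$$
*uniformly over all $\vartheta$ and all data with $0<m_4\le Cm_2$ and $\lambda_{\min}(V)\ge m_2^2/C$.*

To form a confidence set, draw a single uniform variable $\Upsilon$. Let $\mathcal C_\alpha$ contain those $\vartheta$ for which the conditional $\Upsilon$-quantile of $|T^*(\vartheta)|^2$, given the data, is at most $\chi^2_{q,1-\alpha}$. By Theorem 1(a), its coverage under (1) is exactly $1-\alpha$.

Let $\tau^\perp=(I-H)\bar\tau$ be the part of the effects which the model misses.

**Condition 4** *(Moments).* $B^{-1}\sum_i\{\eta_i^4+(\tau_i^\perp)^4\}$ is bounded, while $B^{-1}\sum_i\eta_i^2$ and $\lambda_{\min}(V_\eta)$ are bounded away from zero.

**Theorem 2.** *Assume Conditions 1–4, and write $\mathcal E(M,x)=\{\vartheta:B(\hat\theta-\vartheta)^TM^{-1}(\hat\theta-\vartheta)\le x\}$.*

*(a) If (1) holds, then for each $\epsilon>0$, with probability tending to one,*
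$$\mathcal E(V_\eta,\chi^2_{q,1-\alpha}-\epsilon)\subseteq\mathcal C_\alpha\subseteq\mathcal E(V_\eta,\chi^2_{q,1-\alpha}+\epsilon).$$
*The power of the exact test differs by $o(1)$ from that of the Wald test using the true variance.*

*(b) If $A=\mathbf 1$, then whether or not (1) holds, the same inclusions hold with $V_\eta$ replaced by*
$$BS_3^2(Q)=V_\eta+|\tau^\perp|^2/(B-L)+o_p(1).$$
*Thus $\mathcal C_\alpha$ has asymptotic coverage at least $1-\alpha$ for the sample average treatment effect.*

By part (b), an asymptotically negligible change to the covariate-assisted interval makes it exact under linear effect modification and preserves its Neyman-style guarantee otherwise. The next result describes covariates to which the theorems apply.

**Proposition 3.**

*(a) Conditions 2 and 3 hold for any fixed covariates with $\max_ih_{ii}\prec B^{-1/2}$.*

*(b) Let $Q=[\mathbf 1,X]$ with $\kappa\le\kappa_0<1/2$, where the entries of $X$ are independent, symmetric, of unit variance and uniformly sub-Gaussian. Let $A$ be $\mathbf 1$, or correspond to the coefficients of a fixed number of columns of $X$. There are sets of designs, of probability tending to one, along which Conditions 1–3 hold.*

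Inference is always conditional on the covariates. The construction depends on $Q$ only through its column space, so (b) also covers the average effect with correlated covariates that are invertible affine transformations of $X$.

### 4.3 The constant one half

The range of $\kappa$ in these theorems cannot be extended past $1/2$. Let $X_0$ be a $B\times K$ matrix, $K=L-q$, whose columns span $\{x\in\operatorname{col}(Q):A^Tx=0\}$.

**Proposition 4.** *Suppose every $K$ rows of $X_0$ are linearly independent and $B\le2K+1$. Consider any test of $\theta=0$, possibly randomized, which is exact under (1). For every $\theta$, the infimum of its power over populations satisfying (1) with that $\theta$ and with $1\le|\eta_i|\le2$ is at most $2\alpha$.*

For the choices of $A$ in Proposition 3(b), the assumption on the rows holds almost surely when $X$ has a joint density.

## 5 An exact test for additivity

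We return to the hypothesis that all individual effects are equal. Let $Q=[\mathbf 1,X]$ with a fixed number $q$ of covariates, and let $A$ span the centered covariates. Additivity implies (1) with $\theta=0$, so the preceding results give the following.

**Corollary 1.** *If $B>2(q+1)$, rejecting when $|T^*(0)|^2>\chi^2_{q,1-\alpha}$ is an exact test of additivity, whatever the common effect. If $|a_i|\prec1$ and Condition 4 holds, its power against linear effect modification is asymptotically that of the Wald test using the true variance.*

Here $h_{ii}=(1+|a_i|^2)/B$, so Proposition 3(a) applies. More generally, the theorems allow a few effect modifiers to be tested while a number proportional to $B$ remain as nuisance parameters.

## 6 Discussion

Proposition 1 used only the independence and symmetry of the errors. Theorem 1 therefore holds for any fixed-design linear regression with independent symmetric errors, including normal errors with unrestricted variances. Theorem 2 applies conditionally on the absolute errors. Efficiency here is relative to least squares. For scalar $\theta$ and homoskedastic normal errors, that benchmark is asymptotically the most powerful unbiased test.

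Any finely stratified experiment can be reduced to a paired one. In each block, keep the individual who is alone in his or her arm and one other chosen at random. Conditionally on the retained pairs, the test of additivity remains exact, although the discarded observations are lost.

The construction has three limitations. First, it is randomized, as any exactly normal statistic must be under a finite randomization distribution. Second, it averages over $2^B$ splits, and we give no useful rate for $n_B$. Third, the efficiency proof requires nearly equal leverages. We leave open whether a practical version exists, and what efficiency exact tests can attain when leverages are large and uneven.

## Appendix A: Lemmas

In this appendix the data are fixed, and probabilities refer to $s$. Rescale so that $|y|^2=B$. Let $a=Au$ for a unit vector $u$, so that $a_i$ now denotes a scalar, with $a_i\prec1$, $|a|^2=B$ and $a^Ty=0$. All bounds are uniform in $y$ and $u$, and Conditions 1–3 are in force.

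We write $S=S_+$ and drop the superscript $+$ where possible. Statements for $S_-$ follow on replacing $s$ by $-s$.

Every quantity below is bounded by a power of $B$. Bounds in the sense of $\prec$ therefore pass to moments, and identities need only hold with overwhelming probability. By a union bound, Condition 2 holds simultaneously at all sign vectors differing from $s$ in at most two places.

Let $\partial_jF=\{F(s_j{=}1)-F(s_j{=}-1)\}/2$. We use the moment inequality
$$\mathbb E|F-\mathbb EF|^k\le C_k\,\mathbb E|\nabla F|^k,\qquad k\ge2\tag{6}$$
(Boucheron et al., 2005, Theorem 2). If $F_i$ and $F'_i$ do not depend on $s_i$, expanding in $s_i$ and $s_j$ gives
$$\mathbb E\Big[\sum_is_iF_i\sum_js_jF'_j\Big]=\sum_i\mathbb EF_iF'_i+\sum_{i\ne j}\mathbb E\,\partial_jF_i\,\partial_iF'_j .\tag{7}$$
In particular,
$$\mathbb E\Big(\sum_is_iF_i\Big)^2\le\sum_i\mathbb E(F_i^2+|\nabla F_i|^2).\tag{8}$$

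Let $z^S=y-G^SD_Sy$, so that $p=D_Sz$. For a regular set $S'$ and $j\notin S'$, the Sherman–Morrison formula gives
$$G^{S'\cup j}=G^{S'}-\frac{G^{S'}_{\cdot j}G^{S'}_{j\cdot}}{1+G^{S'}_{jj}},\qquad z^{S'\cup j}=z^{S'}-\frac{G^{S'}_{\cdot j}z^{S'}_j}{1+G^{S'}_{jj}}.\tag{9}$$
Define
$$b_i=1\{i\in S\},\quad e_i=z_i^{S\setminus i},\quad \omega_i=(1+g_{ii})^{-1},\quad \zeta_i=b_i(\omega_i/\omega-1)e_i .$$
Neither $e_i$ nor $\omega_i$ depends on $s_i$, and $\omega_i-\omega\prec B^{-1/2}$. Let $g^\circ$ and $H^\circ$ denote $(g_{ij})$ and $H$ with their diagonals set to zero.

**Lemma 1.**

*(i) We have $|e|\prec\sqrt B$, $|\zeta|\prec1$ and $\|g^\circ\|\prec1$. For $i\ne j$, $G_{ij}\prec B^{-1/2}$ and*
$$\partial_je_i=-\tfrac\omega2g_{ij}e_j+O_\prec(B^{-1})(|e_i|+|e_j|),\qquad \partial_j\omega_i=\tfrac{\omega^3}2g_{ij}^2+O_\prec(B^{-3/2}).\tag{10}$$

*(ii) For a vector $\zeta'$ with $|\zeta'|\prec1$,*
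$$y-z=H(s\circ e+\zeta),\qquad p/c=y+(I-H)(s\circ e+\zeta),\tag{11}$$
$$(1-\kappa)e=y-H^\circ(s\circ e)+\zeta'.\tag{12}$$

*(iii) We have $|\nabla e_i|\prec1$, $|(1-\kappa)\mathbb Ee-y|\prec1$, $e_i-y_i/(1-\kappa)\prec1$ and $(Ga)_i\prec1$.*

*Proof.* (i) By (9), $z_i=\omega_ie_i$ for $i\in S$, and $z_i=e_i$ otherwise. Since $\|G\|\le1/c_0$, the bounds on $|e|$ and $|\zeta|$ follow.

Applying (9) at most twice gives $G_{ij}=\omega^{b_i+b_j}g_{ij}+O_\prec(B^{-1})$. This bounds $G_{ij}$. It also bounds $\|g^\circ\|$, because the matrix of remainders has Frobenius norm $O_\prec(1)$.

With $S'=S\setminus\{i,j\}$, (9) gives
$$\partial_je_i=-\frac{g_{ij}z_j^{S'}}{2(1+G^{S'}_{jj})},\qquad \partial_jg_{ii}=-\frac{g_{ij}^2}{2(1+G^{S'}_{jj})}.$$
It also gives $G^{S'}_{jj}=g_{jj}+O_\prec(B^{-1})$ and $(e_i,e_j)^T=\{I+O_\prec(B^{-1/2})\}(z_i^{S'},z_j^{S'})^T$. Substitution yields (10).

(ii) Checking the cases $s_i=\pm1$ shows that
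$$p/c=z+s\circ e+\zeta,\qquad z=(1-\kappa)e-\kappa\,s\circ e+\omega\zeta.\tag{13}$$
We have $Hp=0$, $Hy=0$ and $y-z\in\operatorname{col}(Q)$. Applying $H$ and $I-H$ to the first identity gives (11). Inserting the second identity into (11), and using $h_{ii}-\kappa\prec B^{-1/2}$, gives (12).

(iii) The gradient bound follows from (10). Taking means in (12) gives the second bound, as $\mathbb E(s\circ e)=0$. The third then follows from (6).

The vector $w^S=G^Sa$ obeys the same update (9) as $z^S$, and $|w|\prec\sqrt B$. Hence (10) and (13) hold for $w$, with $D_Sw$ in place of $p$ and $\tilde e_i=w_i^{S\setminus i}$ in place of $e_i$. Since $HD_Sw=a$ and $Hw=w$,
$$a/c=w+H(s\circ\tilde e+\tilde\zeta),\qquad|\tilde\zeta|\prec1 .$$
Taking means gives $|(1-\kappa)\mathbb E\tilde e-a/c|\prec1$. By (6), $\tilde e_i\prec1$, and so $w_i\prec1$. ∎

**Lemma 2.** *For every $y$, $\hat m_2=1+o_p(1)$ and $\hat m_4=m_4+O_\prec(1)$. Also $\|\Lambda\|\prec1$.*

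*Proof.* Since $|p^\pm|^2=y^Tp^\pm$, (11) gives
$$|\rho|^2/c=2B+\sum_is_iy_i(e_i^+-e_i^-)+O_\prec(\sqrt B).$$
By (8) and Lemma 1(iii), the sum has second moment $O_\prec(B)$. This proves the first claim.

As $2c=\omega/(1-\kappa)$, Lemma 1(iii) also gives $\rho_i=2cy_i+O_\prec(1)$. The second claim follows by the triangle inequality.

Finally, $u^T\Lambda^Ty=\mathbb E\,a^T(y-z)$, which is $O_\prec(\sqrt B)$ by (11). This holds for all $y\perp\operatorname{col}(Q)$ with $|y|=\sqrt B$, and $H\Lambda=0$. Hence $\|\Lambda\|\prec1$. ∎

For the remaining lemmas, assume
$$m_4\le4B^{1/40},\quad\text{so that}\quad m:=\max_i|y_i|\le4B^{11/40}.\tag{14}$$
Then $e_i\prec m$ and $z_i\prec m$. For a sign $\sigma$, put $M_i^\sigma=\mathbb E\,e_i^+e_i^\sigma$.

**Lemma 3.** *If a nonrandom vector $x$ satisfies $x_i\prec1$ and $x^Ty\prec m\sqrt B$, then*
$$\mathbb E\big[x^T(s\circ e^+)\;x^T(s\circ e^\sigma)\big]=\sum_ix_i^2M_i^\sigma+O_\prec(B^{9/10}).\tag{15}$$
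*Moreover,*
$$\frac1B\sum_ia_i^2M_i^-=u^TVu+o(1),\qquad\frac1B\sum_ia_i^2M_i^+=u^TVu+2v+o(1).\tag{16}$$

*Proof.* By (10),
$$\partial_j(x^Te)=-\tfrac\omega2e_j(g^\circ x)_j+O_\prec(1+|e_j|),$$
so $|\nabla(x^Te)|\prec m\sqrt B$. With (6) and Lemma 1(iii), this gives $x^Te^\pm\prec m\sqrt B$.

Now apply (7). Let $\Gamma$ have zero diagonal and off-diagonal entries $g_{ij}^+g_{ij}^\sigma$. By (10), the off-diagonal sum in (7) equals
$$\sigma\frac{\omega^2}4\,\mathbb E\big[(x\circ e^\sigma)^T\Gamma(x\circ e^+)\big]+O_\prec(\sqrt B).$$
The mean entry of $\Gamma$ is $O_\prec(B^{-1})$, so the constant part of $\Gamma$ contributes $O_\prec(m^2)$. By Condition 3, $\Gamma^\flat$ contributes $O_\prec(B^{9/10})$. This proves (15).

Take $x$ to be $\sqrt B$ times row $i$ of $H^\circ$. This is allowed because $x^Ty=-\sqrt Bh_{ii}y_i$. Multiply the $i$th coordinates of (12) for $e^+$ and for $e^\sigma$, take means, and use (15). The result is
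$$(1-\kappa)^2M_i^\sigma=y_i^2+\sigma\sum_{j\ne i}h_{ij}^2M_j^\sigma+\delta_i,\qquad\sum_i|\delta_i|\prec B^{9/10}.$$

The row sums of $H^\circ\circ H^\circ$ are $h_{ii}(1-h_{ii})=\kappa(1-\kappa)+O_\prec(B^{-1/2})$. Also $M_j^\sigma\prec1+y_j^2$, so $|M^\sigma|\prec B^{11/20}$ by (14). Let $\bar M^\sigma$ be the average of the $M_j^\sigma$. By Condition 3, replacing the sum over $j$ by $\kappa(1-\kappa)\bar M^\sigma$ adds errors of total absolute value
$$O_\prec(B^{1/2}B^{-1/10}B^{11/20})=O_\prec(B^{19/20}).$$

Averaging over $i$ gives $\bar M^+=1/\{(1-\kappa)\omega\}$ and $\bar M^-=1/(1-\kappa)$, up to $O_\prec(B^{-1/20})$. Hence, up to errors of total absolute value $O_\prec(B^{19/20})$,
$$(1-\kappa)^2M_i^+=y_i^2+\kappa/\omega,\qquad(1-\kappa)^2M_i^-=y_i^2-\kappa .$$
Since $a_i\prec1$ and $1+\omega=2(1-\kappa)$, (16) follows. ∎

Define the centered vectors
$$X_\pm=B^{-1/2}\{A^T(y-z^\pm)-\Lambda^Ty\},\qquad Y=(X_++X_-)/2,\qquad Y'=(X_+-X_-)/2.$$

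**Lemma 4.** *We have $\operatorname{var}Y=vI+o(1)$, $\operatorname{var}Y'=V+vI+o(1)$ and $\hat V=V+o_p(1)$. Furthermore,*
$$W=\sqrt B(\hat\theta-\vartheta)+Y+o_p(1),\qquad W'=Y'+o_p(1).$$

*Proof.* By (11), $a^T(y-z)=a^T(s\circ e)+a^T\zeta$. We first show that the second term has negligible variance.

Let $x_i=a_ib_i(\omega_i/\omega-1)$, so that $|x|\prec1$, and let $\Gamma=g^\circ\circ g^\circ$. The product rule and (10) give
$$\partial_j(a^T\zeta)=-\tfrac\omega2e_j(g^\circ x)_j+\tfrac\omega2\{\Gamma(a\circ p)\}_j+O_\prec(B^{-1/2})(1+|e_j|).$$
Since $\mathbf 1^T(a\circ p)=a^Tp=0$, we may replace $\Gamma$ by $\Gamma^\flat$. By (6) and Condition 3,
$$\operatorname{var}(a^T\zeta)\prec m^2+B^{4/5}.$$
Lemma 3 and the Cauchy–Schwarz inequality now yield
$$\operatorname{var}(u^TX_\pm)=u^TVu+2v+o(1),\qquad\operatorname{cov}(u^TX_+,u^TX_-)=-u^TVu+o(1).$$
These give the two variance formulas.

Next, $b_i$ is independent of $\omega_ie_i$, so $\mathbb E\sum_ia_i^2\rho_i^2=\omega^2\sum_ia_i^2M_i^+ +o(B)$. Let $\Delta_j$ denote the change on reversing $s_j$. By (9),
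$$\Delta_jz=\lambda_jz_jG_{\cdot j},\qquad\Delta_jG=\lambda_jG_{\cdot j}G_{j\cdot},\qquad\lambda_j=s_j(1+g_{jj})^{s_j}.\tag{17}$$
Therefore
$$\Delta_j\sum_ia_i^2p_i^2=2\lambda_jz_j\{G(a\circ a\circ p)\}_j+O_\prec(z_j^2).$$
By (6), $\operatorname{var}(\sum_ia_i^2p_i^2)\prec m^2B$, which is $o(B^2)$. With (16) and Lemma 2, this proves $\hat V=V+o_p(1)$.

Finally, (11) gives
$$U_\pm=\sqrt B(\hat\theta-\vartheta)+X_\pm-B^{-1/2}\Lambda^T(\pm s\circ e^\pm+\zeta^\pm).$$
By (8) and $\|\Lambda\|\prec1$, the last term has second moment $O_\prec(m^2/B)$, which is $o(1)$. ∎

**Lemma 5.** *Uniformly for $t$ in bounded sets,*
$$\mathbb Ee^{it^TY}=e^{-v|t|^2/2}+o(1),\qquad\mathbb Ee^{it^TY'}=e^{-t^T(V+vI)t/2}+o(1).$$

*Proof.* Let $F=a^T(y-z)$ and $w=Ga$. By (17), $\Delta_jF=-\lambda_jz_jw_j$. For $k\ne j$, (17) and Lemma 1 give
$$\Delta_k\Delta_jF=-\lambda_j\lambda_kG_{jk}(z_jw_k+z_kw_j)+O_\prec(B^{-1})(|z_j|+|z_k|).$$
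The leading terms form a matrix with operator norm $O_\prec(m)$ and Frobenius norm $O_\prec(\sqrt B)$. The remainders have Frobenius norm $O_\prec(1)$.

Let $\Phi$ be $u^TY$ or $u^TY'$, and let $\mathcal H=(\partial_k\partial_j\Phi)$. It follows that
$$|\nabla\Phi|+\|\mathcal H\|_F\prec1,\qquad\max_j|\partial_j\Phi|+\|\mathcal H\|\prec m/\sqrt B.\tag{18}$$

For $x\in[0,1]$, let $\xi^x$ be a vector of independent signs with mean $x$, independent of $s$. Put
$$\Phi_j(s)=\int_0^1\mathbb E[\partial_j\Phi(s\circ\xi^x)\mid s]\,dx .$$
Then $\Phi_j$ does not depend on $s_j$. Checking on monomials shows $\Phi=\sum_js_j\Phi_j$. With $\Psi=\sum_j\Phi_j\partial_j\Phi$ we obtain $\mathbb E\Psi=\operatorname{var}\Phi$. Taylor's theorem and Hölder's inequality give
$$\mathbb E[\Phi e^{it\Phi}]=\sum_j\mathbb E[\Phi_j\partial_je^{it\Phi}]=it\,\mathbb E[\Psi e^{it\Phi}]+O\Big(t^2\sum_j\mathbb E|\partial_j\Phi|^3\Big).$$
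By (18), the last sum is $O_\prec(m/\sqrt B)$.

The variable $\Psi$ is an average of inner products $\nabla\Phi(s)^T\nabla\Phi(s')$, where $s'=s\circ\xi^x$ is also uniform. Reversing $s_k$ changes each gradient by plus or minus twice column $k$ of the corresponding $\mathcal H$. The squared changes in the inner product therefore sum to at most a constant times
$$\|\mathcal H(s)\|^2|\nabla\Phi(s')|^2+\|\mathcal H(s')\|^2|\nabla\Phi(s)|^2+\|\mathcal H(s)\|^2\|\mathcal H(s')\|_F^2 .$$
By (6), Jensen's inequality and (18), $\operatorname{var}\Psi\prec m^2/B$.

The characteristic function $\varphi$ of $\Phi$ thus satisfies $\varphi'(t)=-t\operatorname{var}(\Phi)\varphi(t)+o(1)$ uniformly on bounded sets. Integrating this equation and applying Lemma 4 completes the proof. ∎

## Appendix B: Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* The errors sum to zero over $\ell$, so it suffices to treat $\ell\ge1$. If $y=0$, both weights vanish. Otherwise rescale $(\hat\tau,\vartheta)$ so that $m_2=1$.

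Whenever $\hat\gamma>0$, $\|\hat v\hat V^{-1}\|$ is bounded by a constant depending only on $n$ and $\kappa_0$. For $\Sigma$ in a bounded set, the functions $f_\ell(\cdot\,;\Sigma)$ are bounded in every Schwartz seminorm and depend continuously on $\Sigma$. In particular, the bracket in (4) is uniformly bounded.

If $m_4>4B^{1/40}$, then $\gamma=0$, and $\hat\gamma=0$ with probability tending to one by Lemma 2. We may therefore assume (14). Lemmas 2 and 4 then give $\hat\gamma=\gamma+o_p(1)$. This settles the case $\gamma=0$, so we may also assume $\lambda_{\min}(V)\ge1/(2n)$.

Put $\Sigma=vV^{-1}$. Then $\hat V^{-1/2}V^{1/2}=I+o_p(1)$ and $\hat v\hat V^{-1}=\Sigma+o_p(1)$. Because $f_\ell$ and its gradient decay rapidly,
$$\sup_x\big|f_\ell(\hat V^{-1/2}x;\hat v\hat V^{-1})-f_\ell(V^{-1/2}x;\Sigma)\big|=o_p(1).$$
By Lemma 4, the expectation in (4) equals
$$\gamma\,\mathbb E_s\big[f_\ell(T+V^{-1/2}Y;\Sigma)-f_\ell(V^{-1/2}Y';\Sigma)\big]+o(1).$$

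The Fourier transform of $f_\ell$ is bounded and has fixed compact support. By Fourier inversion and Lemma 5, we may replace $V^{-1/2}Y$ by a $\mathcal N(0,\Sigma)$ vector and $V^{-1/2}Y'$ by a $\mathcal N(0,I+\Sigma)$ vector. The error is $o(1)$, uniformly in $T$. By (3), the two resulting means are $\psi_\ell(T)$ and $\int\psi_\ell\phi=\pi_\ell$. All bounds used are uniform in the data. ∎

*Proof of Theorem 1.* By (5) and Proposition 1, the $P_\ell$ are probabilities. Under (1), $T^*(\theta)$ has law $\sum_\ell\pi_\ell\nu_\ell$, whose density is $\sum_\ell\psi_\ell\phi=\phi$. This proves (a).

For (b), we have $n=n_B\to\infty$, so eventually $\gamma=1$ for all the data considered. Note that $\psi_\ell(T)$ is the probability that $T-\xi\in I_\ell$ when $\xi$ has density $k$. By (2) and (5), with conditional probability at least $1-3/n$,
$$T^*(\vartheta)\text{ lies in a cell within distance }1/n\text{ of }T(\vartheta).\tag{19}$$
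Every cell, including $I_0$, has $d$-diameter $O(1/n)$, and $d\le1$. This proves (b). ∎

## Appendix C: Proof of Theorem 2

Write $M=I-H$, so that $y=\tau^\perp+M(\varepsilon\circ\eta)$. Since $\sum_jM_{ij}^2\le1$,
$$\mathbb E\{M(\varepsilon\circ\eta)\}_i^4\le3\Big(\sum_jM_{ij}^2\eta_j^2\Big)^2\le3\sum_jM_{ij}^2\eta_j^4 .$$
Hence $m_4=O_p(1)$.

Take nonrandom $x_i\prec1$, and put $N=M\operatorname{diag}(x)M$. The part of $\sum_ix_iy_i^2$ which is quadratic in $\varepsilon$ has variance at most
$$2\sum_{i,j}N_{ij}^2\eta_i^2\eta_j^2\le2\|N\|^2\sum_i\eta_i^4\prec B.$$
The linear part has variance $O_\prec(\max_i\eta_i^2\,|\tau^\perp|^2)=O_\prec(B^{3/2})$. Evaluating the mean $\sum_ix_i\{(\tau_i^\perp)^2+\sum_jM_{ij}^2\eta_j^2\}$ by Conditions 2 and 3 gives
$$\sum_ix_iy_i^2=\sum_ix_i(\tau_i^\perp)^2+(1-\kappa)^2\sum_ix_i\eta_i^2+\kappa(1-\kappa)\bar x\sum_i\eta_i^2+o_p(B).$$

Taking $x_i=1$ shows that $m_2$ is bounded away from zero and infinity in probability. Taking $x_i=(u^Ta_i)^2-\kappa$, for which $\bar x=1-\kappa$, gives
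$$V=V_\eta+\frac1{B(1-\kappa)^2}\sum_i(a_ia_i^T-\kappa I)(\tau_i^\perp)^2+o_p(1).$$
The middle term is zero in case (a) and equals $|\tau^\perp|^2/(B-L)$ in case (b). In both cases $\gamma=1$ with probability tending to one.

On that event, (19) holds with conditional probability at least $1-3/n$ for each $\vartheta$. If also $3/n<\Upsilon<1-3/n$, then $\mathcal C_\alpha$ lies between the sets $\mathcal E(V,\chi^2_{q,1-\alpha}\mp O(1/n))$. This gives the stated inclusions, using $BS_3^2(Q)/V\to1$ in case (b).

Finally, $V_\eta^{-1/2}\sqrt B(\hat\theta-\theta)$ is asymptotically standard normal by Lyapunov's theorem, since $B^{-2}\sum_i|a_i|^4\eta_i^4\to0$. The claims about power and coverage follow. ∎

## Appendix D: Proof of Proposition 3

(a) Let $h=\max_ih_{ii}$, so that $\kappa\le h$. The matrix Chernoff inequality (Tropp, 2012) shows that $Q^TD_+Q\succeq Q^TQ/4$ except with probability at most $L\exp\{-1/(16h)\}$.

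So, with overwhelming probability, $G^{S'}\preceq4H$ for every $S'$ within two elements of $S_+$ or $S_-$. All entries of these matrices are at most $4h$ in absolute value, which gives Condition 2.

Also $\sum_jG_{ij}^2\le16h$, and $|g_{ij}|\le C|G_{ij}|$ by (9). Each matrix in Condition 3 therefore has absolute row sums $O(h)$, and $\|\Gamma^\flat\|\le2\|\Gamma\|\prec B^{-1/2}$.

(b) Here probabilities refer to $(X,s)$ jointly. We use two facts about independent, symmetric, unit-variance, uniformly sub-Gaussian entries.

- A matrix with $N$ rows and at most $(1-\epsilon)N$ columns has all its singular values in $[c_1\sqrt N,C_1\sqrt N]$, except with probability exponentially small in $N$ (Litvak et al., 2005).
- For independent vectors $x,x'$ and a fixed matrix $M$, both $x^TMx-\operatorname{tr}M$ and $x^TMx'$ are $O_\prec(\|M\|_F)$ (Rudelson and Vershynin, 2013).

*Condition 1.* This is immediate for $A=\mathbf 1$. For the coefficients of columns $X_1$, let $M$ project off the remaining columns. Then $A=\sqrt BMX_1(X_1^TMX_1)^{-1/2}$. The entries of $MX_1$ are $O_\prec(1)$, and $X_1^TMX_1=(B-L+q)I+O_\prec(\sqrt B)$. So $|a_i|\prec1$.

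*Condition 2.* Multiplying the rows $Q_i^T$ of $Q$ by independent random signs leaves Conditions 2 and 3 unchanged. It also makes all entries of $Q$, including the first column, independent and symmetric. The first fact then gives the eigenvalue bound.

For $|I|\le4$, let $K_I^\pm=(Q^TD_{S_\pm\setminus I}Q)^{-1}$, which has norm $O(1/B)$ with overwhelming probability. We set it to zero otherwise, so that exceptional events do not affect moments.

The second fact gives $g_{ij}\prec B^{-1/2}$ for $i\ne j$. It also gives $g_{ii}=\operatorname{tr}K_\emptyset+O_\prec(B^{-1/2})$, because deleting a row changes the trace by $O(1/B)$. Now
$$\sum_{i\in S}\frac{g_{ii}}{1+g_{ii}}=L,\qquad|S|=B/2+O_\prec(\sqrt B),$$
so $g_{ii}=2\kappa/\omega+O_\prec(B^{-1/2})$.

The same argument with all pairs in place of $S$ gives $h_{ii}=\kappa+O_\prec(B^{-1/2})$. For $i\neq j$ it gives $h_{ij}=(1-\kappa)^2g^{\rm all}_{ij}+O_\prec(B^{-1})$, where $g^{\rm all}$ is the corresponding leave-two-out matrix.

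*Condition 3.* Let $N$ have zero diagonal and off-diagonal entries $N_{ij}=g^+_{ij}g^\sigma_{ij}-\operatorname{tr}(K^+_\emptyset K^\sigma_\emptyset)$, each $O_\prec(B^{-1})$. Then
$$\mathbb E\|N\|^4\le\sum_{i,j,k,l}\mathbb E\,N_{ij}N_{jk}N_{kl}N_{li}.$$
Terms with a repeated index contribute $O_\prec(B^{-1})$ in total.

For distinct indices, replace every inverse by $K^\pm=K^\pm_{\{i,j,k,l\}}$. By (9), each factor changes by $O_\prec(B^{-3/2})$, so the sum changes by $O_\prec(B^{-1/2})$.

Put $t=\operatorname{tr}(K^+K^\sigma)$, $x_1=K^+Q_j$, $x_2=K^\sigma Q_j$, $x_3=K^+Q_l$ and $x_4=K^\sigma Q_l$. The mean over $Q_i$ of the two factors containing it is
$$(x_1^Tx_2-t)(x_3^Tx_4-t)+(x_1^Tx_3)(x_2^Tx_4)+(x_1^Tx_4)(x_2^Tx_3)+\sum_r(\mathbb EQ_{ir}^4-3)x_{1r}x_{2r}x_{3r}x_{4r}.$$
Each of the first six factors is $O_\prec(B^{-3/2})$, and each coordinate of $x_1,\dots,x_4$ is $O_\prec(B^{-1})$. The display is therefore $O_\prec(B^{-3})$. The two remaining factors are each $O_\prec(B^{-1})$, so these terms contribute $O_\prec(B^{-1})$ in total.

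Hence $\mathbb E\|N\|^4\prec B^{-1/2}$, and $\mathbb E\|\Gamma^\flat\|^2\prec B^{-1/4}$. The same calculation for $g^{\rm all}$ handles $H^\circ\circ H^\circ$.

It remains to pass to statements conditional on $X$. For Condition 3 this is Markov's inequality. For the others, let $\epsilon\to0$ and $D\to\infty$ so slowly that the joint failure probability of all the bounds is at most $B^{-2D}$. The conditional failure probability is then at most $B^{-D}$, outside a set of designs of probability at most $B^{-D}$. ∎

## Appendix E: Proof of Proposition 4

Consider the populations with $r_{1i1}=-r_{0i2}=(\bar\tau_i+\eta_i)/2$ and $r_{1i2}=-r_{0i1}=(\bar\tau_i-\eta_i)/2$. Their data are equivalent to $(Z,\hat\tau)$. Averaging over the signs of $\eta$ makes $Z$ independent of $\hat\tau$.

Let $\varphi(\hat\tau)$ be the rejection probability averaged over $Z$. Exactness implies
$$\int\{\varphi(X_0\beta+x)-\alpha\}k(x)\,dx=0$$
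for all $\beta$ and all integrable $k$ which are even in each coordinate.

Average over $\beta$ in growing balls and take a weak-$*$ limit point $\bar\varphi$. It takes values in $[0,1]$, satisfies the same identity, and is invariant under translation by $\operatorname{col}(X_0)$. Regard $F(x)=\bar\varphi(x)+\bar\varphi(-x)-2\alpha$ as a bounded even function on $\mathcal R=\operatorname{col}(X_0)^\perp$. Its distributional Fourier transform $\hat F$ annihilates the restriction to $\mathcal R$ of every Schwartz function which is even in each coordinate.

Every nonzero vector in $\mathcal R$ has at least $K+1>B/2$ nonzero coordinates, so no two have disjoint supports. This is the complement property from phase retrieval (Balan et al., 2006). Fix a nonzero $\xi_0\in\mathcal R$ with support $I$. Two consequences follow.

- The map $\xi\mapsto\xi_I$ is injective on $\mathcal R$.
- If $s\circ\xi_0\in\mathcal R$, then $s\circ\xi_0=\pm\xi_0$, because the two vectors $\xi_0\pm s\circ\xi_0$ have disjoint supports.

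Let $h$ be a smooth function on $\mathcal R$ supported sufficiently near $\xi_0$. By the first consequence, it extends to a smooth $\tilde h$ on $\mathbb R^B$ which is supported near $\xi_0$ and even in each coordinate outside $I$. By the second,
$$\sum_s\tilde h(s\circ\xi)=2^{B-|I|}\{h(\xi)+h(-\xi)\},\qquad\xi\in\mathcal R .$$
The left side is even in each coordinate and $\hat F$ is even, so $\hat F$ annihilates $h$.

Thus $\hat F$ is supported at the origin. So $F$ is a bounded polynomial, hence constant, hence zero. It follows that $\bar\varphi\le2\alpha$ almost everywhere.

Finally, average the power at $\bar\tau=A\theta+X_0\beta$ over the same balls and over $\eta$ uniform on $\{1\le|\eta_i|\le2\text{ for all }i\}$. Along the chosen subsequence the limit is at most $2\alpha$, which bounds the infimum. ∎

## References

Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M. and Tabord-Meehan, M. (2025). A new design-based variance estimator for finely stratified experiments. arXiv:2503.10851.

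Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M. and Tabord-Meehan, M. (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.

Balan, R., Casazza, P. and Edidin, D. (2006). On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* 113.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

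Ding, P., Feller, A. and Miratrix, L. (2016). Randomization inference for treatment effect variation. *J. R. Stat. Soc. B* 78.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110.

Fogarty, C. B. (2017). On mitigating the analytical limitations of finely stratified experiments. arXiv:1706.06469.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Ann. Statist.* 52.

Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Hartley, H. O., Rao, J. N. K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. *J. Amer. Statist. Assoc.* 64.

Hemerik, J., Goeman, J. J. and Finos, L. (2020). Robust testing in generalized linear models by sign flipping score contributions. *J. R. Stat. Soc. B* 82.

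Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* American Mathematical Society.

Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195.

Nourdin, I., Peccati, G. and Reinert, G. (2010). Stein's method and stochastic analysis of Rademacher functionals. *Electron. J. Probab.* 15.

Pötscher, B. M. and Preinerstorfer, D. (2021). Valid heteroskedasticity robust testing. MPRA Paper 107420.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

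Wen, K., Wang, T. and Wang, Y. (2025). Residual permutation test for regression coefficient testing. *Ann. Statist.* 53.
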